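# Regression-Based Proximal Causal Inference Without Link Functions: A Staircase of Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference corrects for unmeasured confounding with a pair of proxies, but in general it requires solving an ill-posed integral equation. Two-stage regression avoids the equation by combining generalized linear structural models with a location-shift model for the confounder. We keep the location shift, discard the structural models, and determine exactly how much of the equation must then be solved. Let the first-stage regression have Hölder smoothness $s$ in $d$ treatment proxies, with $j<d/(2s)<j+1$ for an integer $j\ge1$. Under overlap, relevance and second-stage smoothness conditions, the local asymptotic minimax variance for the effect on the treated is an explicit constant $V_j$. It is obtained by solving the equation to order $j$ at each point, which takes a $j\times j$ linear system. Three consequences follow. (i) The semiparametric efficiency bound is $V_1$ for every $s$, but below $s=d/4$ it is generally unattainable, even when root-$n$ estimation remains possible. (ii) An outcome proxy with $L$ levels moves the root-$n$ threshold to $s=d/(2L)$. (iii) A continuous proxy can give root-$n$ inference for every $s>0$, even if the integral equation has no solution.

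## 1 Introduction

Observational studies seldom measure the variables that drive both treatment and outcome. Disease severity, for example, is usually seen only through symptoms and laboratory values. Proximal causal inference divides such measurements into treatment proxies $Z$ and outcome proxies $W$, and uses the pair to remove confounding by a hidden variable $U$ (Miao et al., 2018). Its standard estimators rest on a bridge function, defined as the solution of an integral equation (Cui et al., 2024). A solution need not exist, and when it does, ill-posedness can obstruct locally uniform inference (Graham and Rotnitzky, 2026).

Liu, Park, Li and Tchetgen Tchetgen (2024) replace the equation by two regressions. The first regresses $W$ on the treatment $A$ and on $Z$. The second adjusts the outcome regression for the first-stage fit. Outside the linear case, they assume that $(A,Z)$ only shifts the location of $U$, within a reference stratum when the link is logistic. They also need known links and no treatment–confounder interaction, a restriction they point out. Later regression-based work retains parametric structural models (Song et al., 2026; Xu et al., 2026). It has thus been unclear whether regression removes the integral equation, or whether the parametric models do.

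In this paper we answer that question under the location-shift assumption, with unknown links and arbitrary interactions. The equation has to be solved locally, to an order fixed by the smoothness of the first stage. Each additional order has an exact price in variance. We prove that every estimator must pay this price and construct one that pays no more. The optimal variance is therefore a step function of smoothness. Its lowest step is the semiparametric efficiency bound, and in analytic models the steps stay bounded exactly when a bridge function exists.

Several earlier results are close. Our identification step is a special case of the control-function argument of Nagasawa (2018). Hahn and Ridder (2013) and Mammen et al. (2016) give first-order theory for generated regressors. That efficiency bounds can be unattainable is known from Ritov and Bickel (1990) and Robins and Ritov (1997). The threshold $d/4$ is familiar from Birgé and Massart (1995) and Robins et al. (2009), where crossing it destroys the root-$n$ rate. The matrices in our bounds are those of Bhattacharyya (1946). Waterman and Lindsay (1996) and Bonhomme et al. (2024) use them to build higher-order orthogonal scores from a parametric likelihood; see also Mackey et al. (2018). To our knowledge, the exact minimax constants, their attainment with an unknown proxy distribution, and the threshold $d/(2L)$ are new.

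Section 2 states the results and the estimation procedure. Section 3 works out two models, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Causal Structure

We observe $n$ independent copies of $O=(Y,A,Z,W)$, with $A\in\{0,1\}$ and $Z\in[0,1]^d$. The variables $Y$ and $W$ are real and bounded, and may be binary, polytomous or continuous. The confounder $U$ is scalar, and measured covariates are suppressed. Let $Y_a$ denote the potential outcomes and put $\pi=\Pr(A=1)$. The target is
$$\tau=E[Y_1-Y_0\mid A=1].$$

**Assumption 1.** $Y=Y_A$, and $(Y_a,W)\perp(A,Z)\mid U$ for $a=0,1$. Moreover $U=m(A,Z)+\epsilon$ with $\epsilon\perp(A,Z)$, where the law of $\epsilon$ is unrestricted.

The last condition is the one Liu et al. (2024) use for counts. An effect of $W$ on $Y$ is allowed.

Put $M=m(A,Z)$. Averaging over $\epsilon$ shows that the law of $(Y_a,W)$ given $(A,Z)$ depends only on $M$. Let $q_a(y,w\mid x)$ be its density at $M=x$, with respect to a fixed finite product measure $\nu=\nu_Y\otimes\nu_W$. Its $W$-marginal $p(w\mid x)$ does not depend on $a$. Write $\mu_a(x)=E[Y_a\mid M=x]$ and $\Delta=\mu_1-\mu_0$, and let $f$ be the density of $(A,Z)$. A superscript $(k)$ denotes the $k$th derivative in $x$.

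Conversely, any triple $(f,m,q)$ with a common $W$-marginal arises under Assumption 1, for instance with $\epsilon=0$. We write $P=(f,m,q)$.

**Assumption 2.**

(a) $f$ is bounded and bounded away from zero, and $m(0,\cdot)$ and $m(1,\cdot)$ belong to the Hölder space $C^s([0,1]^d)$, $s>0$.

(b) The range $I$ of $m(0,\cdot)$ contains the range $I_1$ of $m(1,\cdot)$. The law of $M$ has no atoms, and $\omega(x)=\Pr(A=1\mid M=x)/\Pr(A=0\mid M=x)$ is bounded.

(c) On a compact interval $\mathcal X$ with $I$ in its interior, $q_a$ is bounded away from zero and has bounded $x$-derivatives of every order $k\ge0$. The derivative of $E[W\mid M=x]$ does not vanish on $\mathcal X$.

No smoothness of $f$ or $\omega$ is required. The smoothness in (c) is automatic if, for example, $\epsilon$ is Gaussian and the densities of $(Y_a,W)$ given $U$ are bounded.

**Result 1.** *Let $S=E[W\mid A,Z]$. Under Assumptions 1 and 2,*
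$$\tau=E\{Y-E[Y\mid A=0,S]\mid A=1\}.$$

Both assumptions are in force for the rest of the paper.

### 2.2 Local Bridge Functions

An outcome bridge function solves $E[Y-h(W)\mid A=0,Z]=0$. In the present model this reads
$$\int h(w)\,p(w\mid x)\,d\nu_W=\mu_0(x),\qquad x\in I. \tag{1}$$
We call a bounded function $h(w,x)$ a *local bridge of order $j$* if, at each $x$,
$$\int h(w,x)\,p^{(k)}(w\mid x)\,d\nu_W=\mu_0^{(k)}(x),\qquad k=0,\dots,j. \tag{2}$$
Thus $h(\cdot,x)$ solves (1) at nearby points $x'$ up to an error $O(|x'-x|^{j+1})$.

Let $\ell_k=p^{(k)}/p$, $\ell=(\ell_1,\dots,\ell_j)^T$ and $\mathcal I_j(x)=E[\ell\ell^T\mid M=x]$. We say that $W$ is *relevant of order $j$* if $\mathcal I_j$ is nonsingular on $\mathcal X$. Relevance of order 1 follows from Assumption 2(c). Define
$$\phi_h=\frac1\pi\Big[\{A-(1-A)\omega(M)\}\{Y-h(W,M)\}-A\tau\Big],$$
and let $V_j$ be the infimum of $E\phi_h^2$ over local bridges of order $j$. Clearly $V_0\le V_1\le V_2\le\cdots$. To compute these numbers, put
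$$v_a(w,x)=E[Y_a\mid W=w,M=x]-\mu_a(x),\qquad v=\frac{v_1+\omega v_0}{1+\omega},$$
$$b_k(x)=\mu_0^{(k)}(x)-E[v\ell_k\mid M=x],\qquad b=(b_1,\dots,b_j)^T.$$

**Result 2.** *If $W$ is relevant of order $j$, the infimum is attained at $h_j=\mu_0+v+b^T\mathcal I_j^{-1}\ell$, and*
$$V_j=V_0+\pi^{-2}E\big[\omega(M)\,b(M)^T\mathcal I_j(M)^{-1}b(M)\big], \tag{3}$$
*where $V_0=E\phi^2_{\mu_0+v}$. For every $s$, the semiparametric efficiency bound, computed over submodels along which $(f,m,q)$ is differentiable in supremum norm, is $V_1$.*

### 2.3 The Smallest Attainable Variance

Fix $0<\rho<\min(s/d,1/2)$ and an integer $R$. One natural choice is the first-stage minimax exponent $\rho=s/(2s+d)$. Let $\mathcal N_n$ be the set of triples $P'=(f',m',q')$ in which the range of $m'(0,\cdot)$ contains that of $m'(1,\cdot)$, and
$$\|f'-f\|_\infty+\|m'-m\|_\infty+\|q'-q\|_\infty\le n^{-\rho},$$
$$\|m'-m\|_{C^s}\le1,\qquad \max_{k\le R}\|\partial_x^k(q'-q)\|_\infty\le1.$$
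For $B>0$, the local minimax risk is
$$\mathcal R_n(B)=\inf_{\hat\tau}\ \sup_{P'\in\mathcal N_n}E_{P'}\min\big[n\{\hat\tau-\tau(P')\}^2,B\big].$$
The infimum is over all estimators, including those that know the center $P$. Let $\mathsf N$ be a standard normal variable. The following is our main result.

**Result 3.** *Suppose $d/(2s)\notin\{2,3,\dots\}$, let $j=\max\{1,\lfloor d/(2s)\rfloor\}$, and let $W$ be relevant of order $j$. There is $R_0=R_0(s,d,\rho)$ such that, for all $R\ge R_0$ and all $B>0$,*
$$\lim_{n\to\infty}\mathcal R_n(B)=E\min(V_j\mathsf N^2,B).$$

The optimal variance is thus $V_1$ for $s>d/4$, $V_2$ for $d/6<s<d/4$, $V_3$ for $d/8<s<d/6$, and so on. The step from $V_j$ to $V_{j+1}$ is strict unless $h_j$ satisfies the next equation in (2) almost surely among the treated.

The mechanism is as follows. The function $m(1,\cdot)$ can oscillate between neighboring observations, with amplitude almost $n^{-s/d}$. The oscillation acts as a second hidden confounder. Its $k$th moment moves the law of $W$ in the direction $p^{(k)}$ and the counterfactual mean in the direction $\mu_0^{(k)}$. This moment matters at the root-$n$ scale when $k<d/(2s)$, and it must then be estimated from $W$.

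### 2.4 Binary and Polytomous $W$

Suppose $W$ takes finitely many values. Let $T$ be a compact interval containing them in its interior, and let $\|\cdot\|_r$ be the norm of the Sobolev space $H^r(T)$. Split the data into two parts $\mathcal D_1,\mathcal D_2$ of size $\lfloor n/\log n\rfloor$ and a remainder $\mathcal D_3$. Write $\mathbb P_2,\mathbb P_3$ for averages over $\mathcal D_2,\mathcal D_3$. The tuning constants below depend only on $(n,s,d,\rho,j)$ and are listed in (7).

**Procedure 1.**

1. Divide $[0,1]^d$ into $K_n$ equal cubes. In each arm and cube, take $2J$ disjoint batches of $n_0$ observations from $\mathcal D_1$. On each batch, regress $W$ on polynomials in $Z$ of degree $\lceil s\rceil-1$ and truncate the fit to $T$. This gives two sets of $J$ first-stage fits. Given one set $\hat S_0,\dots,\hat S_{J-1}$ and a function $G(O,t)$, define
$$\langle G\rangle=\sum_{k=0}^{J-1}\frac{\partial_t^kG(O,\hat S_0)}{k!}\prod_{l=1}^k(\hat S_l-\hat S_0).$$

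2. Using the first set, let $\hat\omega$ minimize $\mathbb P_2[(1-A)u(\hat S_0)^2-2Au(\hat S_0)]+\lambda^2\|u\|_r^2$ over $u\in H^r(T)$.

3. Using the first set, let $\hat h$ minimize the second-stage sum of squares
$$\mathbb P_2\big[\{A+(1-A)\hat\omega(\hat S_0)^2\}\{Y-h(W,\hat S_0)\}^2\big],$$
subject to $\max_w\|h(w,\cdot)\|_{R_0-j}\le\log n$ and, for $k=0,\dots,j$,
$$\sup_{\|g\|_r\le1}\big|\mathbb P_2\big\langle(1-A)\,g(t)\,\partial_t^k\{Y-h(W,t)\}\big\rangle\big|\le n^\zeta\theta^{j+1-k}. \tag{4}$$

4. Put $\Psi(O,t)=\{A-(1-A)\hat\omega(t)\}\{Y-\hat h(W,t)\}$. Using the second set, compute $\hat\tau=\mathbb P_3\langle\Psi\rangle/\mathbb P_3A$.

If a step cannot be carried out, set $\hat\tau=0$. Steps 2 and 3 are convex problems. Step 1 combines undersmoothing on separate samples (Newey and Robins, 2018) with the Taylor correction of Koltchinskii and Li (2023). Step 2 estimates a Riesz representer as in Chernozhukov et al. (2022).

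**Result 4.** *Let $W$ be finitely valued and relevant of order $j\ge1$. Let $s>d/(2j+2)$ and $R\ge R_0$. Along every sequence $P_n\in\mathcal N_n$,*
$$\sqrt n\{\hat\tau-\tau(P_n)\}\xrightarrow{D}N(0,V_j).$$
*The sample variance of $(\langle\Psi\rangle-A\hat\tau)/\mathbb P_3A$ over $\mathcal D_3$ converges in probability to $V_j$.*

Wald intervals are therefore asymptotically valid uniformly over $\mathcal N_n$ when $V_j>0$. A proxy with $L$ levels can be relevant of order at most $L-1$, and the staircase ends there.

**Result 5.** *Let $W$ take $L$ values and be relevant of order $L-1$.*

*(i) If $s>d/(2L)$ and $R$ is large enough, $\tau$ is estimable at the root-$n$ rate uniformly over $\mathcal N_n$.*

*(ii) If $s<d/(2L)$ and (1) has no solution on $I_1$, then $\mathcal R_n(B)\to B$ for every $B$ and $R$. No estimator is then root-$n$ consistent uniformly over $\mathcal N_n$.*

For binary $W$, equation (1) is solvable only if the second stage is linear in $S$. With any nonlinear second stage, the threshold is $d/4$.

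### 2.5 Continuous $W$

A continuous proxy can be relevant of every order. The staircase then has no last step, and its limit is governed by the integral equation.

**Result 6.** *Let $W$ be relevant of every order. For every $s>0$ and all large enough $R$, $\tau$ is estimable at the root-$n$ rate uniformly over $\mathcal N_n$. If also $\mu_0$ and $x\mapsto p(\cdot\mid x)\in L^2(\nu_W)$ are real analytic on $\mathcal X$, then $\sup_jV_j<\infty$ if and only if (1) has a solution in $L^2(\nu_W)$.*

The second statement is a version of Barankin's (1949) criterion for unbiased estimation.

## 3 Application: Two Worked Models

**A four-level proxy.** Let $\mathcal X\subset(0,1)$ and $W\mid M=x\sim\text{Binomial}(3,x)$. Let $Y_a$ be binary and independent of $W$ given $M$, with $\mu_0(x)=x^4$. Then $v=0$, and (1) has no solution because its left side is cubic. The identity
$$\sum_w\frac{p(w\mid x+t)\,p(w\mid x+t')}{p(w\mid x)}=\Big\{1+\frac{tt'}{x(1-x)}\Big\}^3$$
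shows that $\mathcal I_j$ is diagonal, with entries $k!^2\binom3k\{x(1-x)\}^{-k}$. Hence
$$V_j=V_0+\pi^{-2}E[\omega(M)\Pi_j(M)],\qquad \Pi_j(x)=\sum_{k=1}^j\frac{\binom4k^2}{\binom3k}x^{8-k}(1-x)^k.$$
For a Lipschitz first stage ($s=1$), Results 3 and 5 give the following.

| Number of treatment proxies | Optimal variance | $\Pi_j(1/2)$ |
|---|---|---|
| $d\le3$ | $V_1$ | $4/192$ |
| $d=5$ | $V_2$ | $13/192$ |
| $d=7$ | $V_3$ | $25/192$ |
| $d\ge9$ | no root-$n$ estimator | not defined |

The semiparametric efficiency bound is $V_1$ in all four rows.

**A logistic outcome with a Gaussian proxy.** Let $\epsilon$ be Gaussian, and let $W$ equal $U$ plus independent Gaussian noise. Let $\Pr(Y_a=1\mid U)=\operatorname{expit}(\beta_{0a}+\beta_{ua}U)$ with $\beta_{u0}\ne0$, which allows an interaction. No integrable bridge function exists. Indeed, completeness of the Gaussian location family would force the entire function $u\mapsto E[h(W)\mid U=u]$ to equal a logistic function, which has poles (Stefanski, 1989).

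Now cut $W$ into $j+1$ intervals scored $0,\dots,j$. The cumulative probabilities given $M=x$ have the form $\Phi(t_i-cx)$ with $c>0$. Their $k$th derivatives are nonzero multiples of $\Phi'(t_i-cx)H_{k-1}(t_i-cx)$, where $H_k$ is the Hermite polynomial. A Vandermonde determinant then shows that the coarsened proxy is relevant of order $j$. Under Assumption 2(a,b), Result 4 gives root-$n$ inference for the risk difference among the treated at any $s>0$, once $j+1>d/(2s)$. The estimator does not use the logistic or Gaussian forms.

## 4 Discussion

Under a location shift and overlap, two-stage regression needs neither known links nor the absence of interactions. What it needs is smoothness of the first stage, and this can be exchanged for levels of the outcome proxy at the price given by (3). Dichotomizing a proxy can therefore cost the root-$n$ rate even when $U$ is scalar.

The results have limits. We have not determined the constants at $s=d/(2j)$, $j\ge2$, or the exact rate below the threshold in Result 5. We assume a scalar confounder and a very smooth second stage. Discrete covariates can be handled by stratification, but continuous covariates with direct effects are not covered. Overlap takes the place of the extrapolation that parametric links provide. Finally, Procedure 1 uses knowledge of $s$ and was designed to establish attainability. We have not studied its finite-sample behavior.

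## A Appendix

### Appendix Outline

Section A.1 proves Results 1 and 2. Section A.2 gives the lower bound, Section A.3 proves Result 4, and Section A.4 deduces Results 3, 5 and 6. Positive constants $c,C$ may change from line to line and do not depend on $n$.

### A.1 Identification and the Variances $V_j$

**Proof of Result 1.** By Assumption 1, $E[Y_0\mid A,Z]=\mu_0(M)$. By Assumption 2(c), $S$ is a one-to-one function of $M$. Hence $E[Y\mid A=0,S]=\mu_0(M)$, and Assumption 2(b) makes this regression well defined for the treated. ∎

**Proof of (3).** Write $h=\mu_0+u$. Equations (2) say that $E[u\mid M]=0$ and $E[u\ell_k\mid M]=\mu_0^{(k)}$ for $1\le k\le j$. Also
$$\pi\phi_h=A(\Delta-\tau)+\{A-(1-A)\omega\}(Y-\mu_A-u). \tag{5}$$
Let $e=\omega/(1+\omega)=\Pr(A=1\mid M)$. The part of $\pi^2E[\phi_h^2\mid M]$ that depends on $u$ is
$$eE[u^2-2uv_1\mid M]+e\omega E[u^2-2uv_0\mid M]=\omega E[(u-v)^2-v^2\mid M].$$
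The constraints require $u-v$ to be centered, with inner products $b_k$ against the centered functions $\ell_k$. The solution of least norm is $b^T\mathcal I_j^{-1}\ell$, with squared norm $b^T\mathcal I_j^{-1}b$. ∎

A *direction of order $j$* is a collection $g=(g_D,g_0,g_1,c_1,\dots,c_j)$ with these properties:

- $g_D(A,Z)$ is bounded and has mean zero.
- Each $g_a(y,w,x)$ has bounded $x$-derivatives of all orders and satisfies $\int g_aq_a\,d\nu=0$. The functions $g_0q_0$ and $g_1q_1$ have the same $W$-marginal.
- Each $c_k(x)$ is smooth, with compact support in the interior of $I$.

Its *score* and *slope* are
$$\sigma_g=g_D+g_A+A\sum_{k=1}^jc_k\frac{q_1^{(k)}}{q_1},$$
$$\dot\tau_g=E\Big[(\Delta-\tau)g_D+\int y(g_1q_1-g_0q_0)\,d\nu+\sum_{k=1}^jc_k\Delta^{(k)}\ \Big|\ A=1\Big],$$
where functions of $x$ are evaluated at $M$.

**Lemma 1.** *For every direction $g$ and local bridge $h$ of order $j$, $\dot\tau_g=E[\phi_h\sigma_g]$. If $W$ is relevant of order $j$, then $\phi_{h_j}$ is an $L^2(P)$ limit of such scores. In that case the supremum of $\dot\tau_g^2/E\sigma_g^2$ over directions with nonzero score is $V_j$.*

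**Proof.** We take the three parts of $\sigma_g$ in turn. The first gives the first term of $\dot\tau_g$, because $E[\phi_h\mid A,Z]=A(\Delta-\tau)/\pi$. The second gives $E[\int(y-h)(g_1q_1-g_0q_0)\,d\nu\mid A=1]$, and $h$ cancels because the $W$-marginals agree. The third gives the last term, because $\int(y-h)q_1^{(k)}d\nu=\Delta^{(k)}$ by (2).

Next let $u=h_j-\mu_0$, and set
$$g_D=A(\Delta-\tau),\qquad (c_1,\dots,c_j)^T=-(1+\omega)\mathcal I_j^{-1}b,$$
$$g_0=-\omega(y-\mu_0-u),\qquad g_1=y-\mu_1-u-\sum_kc_kq_1^{(k)}/q_1.$$
By (5), $\sigma_g=\pi\phi_{h_j}$. The conditional mean of $g_1$ given $(W,M)$ under $q_1$ is
$$v_1-u+(1+\omega)(u-v)=-\omega(v_0-u),$$
which is that of $g_0$ under $q_0$. It has mean zero given $M$.

These identities persist if $\omega$ is replaced throughout by any nonnegative function. Replace it by uniformly bounded smooth approximations in $L^2$. Multiply $g_0,g_1,c_k$ by smooth cutoffs increasing to the indicator of the interior of $I$. This gives directions whose scores converge to $\pi\phi_{h_j}$, since $M$ has no atoms. The last claim follows from the Cauchy–Schwarz inequality. ∎

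**End of the proof of Result 2.** A differentiable submodel has score $g_D+g_A+\dot m(A,Z)q_A^{(1)}/q_A$. The calculation in Lemma 1 shows that the derivative of $\tau$ is the inner product of this score with $\phi_{h_1}$. In particular, $\dot m(0,\cdot)$ contributes zero to both, by (2) with $k=1$. Directions of order 1 are generated by such submodels, so $\phi_{h_1}$ lies in the closed span of their scores. It is therefore the efficient influence function. ∎

### A.2 Lower Bound

Directions of order $j\ge2$ need not be generated by any differentiable submodel. We generate them by mixtures. The construction combines random bumps, as in Birgé and Massart (1995), with an expansion in the moments of a small error, as in Chesher (1991).

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each real $t$, under $\mathbb M_{n,0}$,
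$$\log(d\mathbb M_{n,t}/d\mathbb M_{n,0})=t\Lambda_n-t^2\mathcal J/2+o_p(1),\qquad \Lambda_n\xrightarrow{D}N(0,\mathcal J),\quad\mathcal J>0.$$
Then, for any statistics $T_n$ and real $\gamma$,
$$\sup_{F\subset\mathbb R\text{ finite}}\liminf_n\max_{t\in F}E_{\mathbb M_{n,t}}\min\{(T_n-t\gamma)^2,B\}\ge E\min(\mathsf N^2\gamma^2/\mathcal J,B).$$

**Lemma 2.** *Let $j=1$, or let $j\ge2$ and $s<d/(2j)$. For every $R$ and every direction $g$ of order $j$ with $E\sigma_g^2>0$,*
$$\liminf_n\mathcal R_n(B)\ge E\min(\mathsf N^2\dot\tau_g^2/E\sigma_g^2,B).$$

**Proof.** Fix $t$ and put $t_n=t/\sqrt n$. Define
$$f_t=f(1+t_ng_D),\qquad q_{a,t}=q_a(1+t_ng_a),\qquad m_t(a,z)=m(a,z)+a\,t_nc_1(m(a,z)).$$
If $j=1$, this is a smooth submodel with score $\sigma_g$ and slope $\dot\tau_g$. It lies in $\mathcal N_n$ for large $n$, and the theorem applies directly. Now let $j\ge2$.

*Step 1: the prior.* Choose $s/d<\alpha<1/(2j)$ and $1<\beta<\alpha d/s$, and put $\delta=n^{-\alpha}$. Divide $[0,1]^d$ into $k_n\asymp n^\beta$ equal cubes $Q$. Let $x_Q$ be the value of $m(1,\cdot)$ at the center of $Q$.

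Choose smooth bumps $0\le\psi_Q\le1$ supported inside $Q$ and equal to 1 on all but a fraction $O(1/\log n)$ of $Q$. They can be chosen so that any combination with coefficients in $[-1,1]$ has $C^s$ norm at most $Ck_n^{s/d}(\log n)^{\lceil s\rceil}$. Put
$$m_{t,\xi}(a,z)=m_t(a,z)+a\,\delta\sum_Q\xi_Q\psi_Q(z).$$

Set $\xi_Q=0$ if $x_Q$ is outside the supports of all the $c_k$. Draw the other $\xi_Q\in[-1,1]$ independently, with densities
$$\frac12\Big\{1+t_n\sum_{k=2}^jk!\,c_k(x_Q)\,\delta^{-k}D_k(\xi)\Big\}.$$
Here the $D_k$ are fixed polynomials with $\frac12\int_{-1}^1\xi^iD_k(\xi)\,d\xi=1(i=k)$ for $0\le i\le j$. These are probability densities for large $n$, because $n^{-1/2}\delta^{-j}\to0$. Write $\mathsf E_t$ for expectation under this prior. For any $G\in C^{j+1}[-\delta,\delta]$, Taylor's theorem gives
$$\mathsf E_tG(\delta\xi_Q)-\mathsf E_0G(\delta\xi_Q)=t_n\Big\{\sum_{k=2}^jc_k(x_Q)G^{(k)}(0)+O(\delta\|G^{(j+1)}\|_\infty)\Big\}. \tag{6}$$

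For large $n$, every triple $P_{t,\xi}=(f_t,m_{t,\xi},q_t)$ belongs to $\mathcal N_n$. Indeed $\alpha>\rho$, the $C^s$ norm of the perturbation tends to zero, and only values of $m(1,\cdot)$ in a compact subset of the interior of $I$ are moved. Let $\mathbb M_{n,t}=\mathsf E_tP_{t,\xi}^{\otimes n}$.

*Step 2: the likelihood.* Condition on the design $(A_i,Z_i)_{i\le n}$. Let each control form a block, and let the treated observations in each cube form a block. The blocks are conditionally independent under $\mathbb M_{n,t}$. A treated block of size $l$ has likelihood $\mathcal L_t=\mathsf E_tG_t(\delta\xi_Q)$, where
$$G_t(u)=\prod_{i\text{ in the block}}q_{1,t}\big(Y_i,W_i\mid m_t(1,Z_i)+u\psi_Q(Z_i)\big).$$
By Assumption 2(c), $G_0\ge C^{-l}$ and $|G_t-G_0|\le C^ln^{-1/2}$, and the first $j+1$ derivatives of $G_t$ are bounded by $C^l$. With (6), this shows that $X=\mathcal L_t/\mathcal L_0-1$ satisfies $|X|\le C^ln^{-1/2}$. Under $\mathbb M_{n,0}$ these variables are conditionally independent and centered.

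The treated count $l_Q$ is binomial with mean $O(n/k_n)=o(1)$. Hence
$$E\Big[n^{-1}\sum_QC^{2l_Q}1(l_Q\ge2)\Big]=O\{n^{-1}k_n(n/k_n)^2\}=o(1).$$
The product of $1+X$ over blocks of size at least two therefore has conditional mean 1 and conditional variance $o_p(1)$. It tends to 1 in probability.

For a control, $X=t_ng_0$. For a treated block of size one, (6) gives, uniformly,
$$X=t_n\Big\{g_1+c_1\frac{q_1^{(1)}}{q_1}+\sum_{k=2}^jc_k\,\psi_Q(Z)^k\frac{q_1^{(k)}}{q_1}+o(1)\Big\}.$$
The fraction of observations that are singletons with $\psi_Q(Z)=1$ tends to 1. The conditional law of a singleton under $\mathbb M_{n,0}$ is within $O(\delta)$ of its law under $P$.

Let $\Lambda_n'$ be $n^{-1/2}$ times the sum over singletons of $\sigma_g-g_D$, centered conditionally under $\mathbb M_{n,0}$. The preceding facts give $\sum X=t\Lambda_n'+o_p(1)$ and $\sum X^2\to t^2E(\sigma_g-g_D)^2$ in probability, with sums over singletons. Lindeberg's theorem shows that $\Lambda_n'$ is conditionally asymptotically $N(0,E(\sigma_g-g_D)^2)$. The design contributes the usual expansion with score $g_D$. Expanding $\log(1+X)$ shows that $\mathbb M_{n,t}$ satisfies the hypothesis of the theorem, with $\mathcal J=E\sigma_g^2$.

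*Step 3: the target.* The effect $\tau(P_{t,\xi})$ is the integral of $(\mu_{1,t}-\mu_{0,t})(m_{t,\xi}(1,z))$ against $f_t(z\mid A=1)$. It is a sum of $k_n$ independent terms of size $O(1/k_n)$, so its prior variance is $O(1/k_n)=o(1/n)$. Let $\bar\tau_n$ be its prior mean at $t=0$. Applying (6) inside the integral gives the prior mean $\bar\tau_n+t_n\{\dot\tau_g+o(1)\}$ at $t$. Thus
$$\sqrt n\{\tau(P_{t,\xi})-\bar\tau_n\}\to t\dot\tau_g$$
in prior probability.

The loss is bounded and uniformly continuous, and the supremum over $\mathcal N_n$ dominates each prior average. Apply the theorem to $T_n=\sqrt n(\hat\tau-\bar\tau_n)$. ∎

**Remark.** The bound does not rely on alternatives with degenerate $\epsilon$. It holds with the law of $\epsilon$ known, provided the structural densities of $(Y_a,W)$ given $U=u$ are bounded away from zero on compact sets of $u$.

To see this, note that the functions $x\mapsto E\chi(x+\epsilon)$, $\chi\in C_c^\infty(\mathbb R)$, are dense in $C(\mathcal X)$. A measure on $\mathcal X$ annihilating them has an entire Fourier transform that vanishes near the origin, so it is zero. By a partition of unity, $g_aq_a$ is then a uniform limit of sums $\sum_iE\chi_i(x+\epsilon)\,(g_aq_a)(y,w\mid x_i)$. Each sum arises from an additive perturbation of the structural densities with a common $W$-marginal. The score and slope are continuous under this approximation.

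### A.3 Statistical Properties of Procedure 1

Since $s>d/(2j+2)$, we can choose $0<\kappa<\min\{\rho,1/(2j+2)\}$ with
$$(1-2\kappa)s/d>\kappa+1/(2j+2).$$
With $D=1+d/\min(s,1)$, the tuning constants are
$$\begin{gathered}n_0=\lceil n^{2\kappa}\rceil,\quad K_n\asymp\frac{n^{1-2\kappa}}{\log^2n},\quad J=\lceil1/\kappa\rceil,\quad r=J+1,\quad\lambda=n^{-\kappa/10},\\ \theta=n^{-1/(2j+2)},\quad\zeta=\frac{\kappa}{20(D+1)(j+2)},\quad R_0=2j+1+\lceil r/\zeta\rceil+\lceil s\rceil.\end{gathered} \tag{7}$$
Put $\eta=\theta n^{-\kappa}$. We write $X_n\preceq x_n$ if $X_n=O_p(x_n\log^Cn)$ for some $C$.

The space $H^r(T)$ is an algebra and embeds in $C^J(T)$. We also use the interpolation inequality
$$\|F\|_{C^k}\le C\|F\|_\infty^{1-k/l}\|F\|_{C^l}^{k/l},\qquad k\le l, \tag{8}$$
which holds uniformly over intervals whose length is bounded below.

Fix $P_n\in\mathcal N_n$. A subscript $n$ refers to $P_n$, and $E_n$ integrates over a new observation with fitted functions held fixed. By (8), the derivatives of $q_n-q$ up to order $j$ tend to zero at a polynomial rate.

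We use $S=E_n[W\mid A,Z]$ as the index under $P_n$, and $S_*=E[W\mid A,Z]$ under $P$. By Assumption 2(c), these changes of variable and their inverses have bounded derivatives up to order $R_0$. After shrinking $\mathcal X$ slightly, they preserve the smoothness and closeness bounds up to constants. They also preserve (2), relevance and $V_j$. Let $I_n$ be the range of $S$ among controls. Its length is bounded below, and it contains $S$ in both arms.

Call a pair (arm, cube) a cell. Each cell expects at least $cn_0\log n$ observations from $\mathcal D_1$. By Chernoff's bound, all batches can be filled with probability tending to 1. Extending $\mathcal D_1$ to an infinite sequence, we may treat the batches as independent samples from the conditional laws of the cells. Let $\bar S(a,z)$ be the mean of $\hat S_0(a,z)$, and put $\Xi=\max_l|\hat S_l-\bar S|$.

Below, $G(O,t)$ is any function of the form $\sum_{a,w}\sum_{k=0}^21(A=a,W=w)Y^kg_{awk}(t)$, and $\|G\|_r=\max\|g_{awk}\|_r$.

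**Lemma 3.** *(a) Uniformly in $(a,z)$, $|\bar S-S|\le C\eta$ and $E\,\Xi^k\le C_kn^{-k\kappa}$ for every $k$.*

*(b) For $g\in H^r(T)$, with the expectation taken over the first stage,*
$$|E\langle g\rangle-g(\bar S)|\le Cn^{-1}\|g\|_r,\qquad|\langle g\rangle-g(\bar S)-g'(\bar S)(\hat S_1-\bar S)|\le C\,\Xi^2\|g\|_r.$$

*(c) Uniformly over $\|G\|_r\le1$, we have $|\mathbb P_2\langle G\rangle-E_nG(O,\bar S)|\preceq n^{-1/2}$.*

*(d) Uniformly over $\|G\|_r\le1$, the quantities $\mathbb P_2G(O,\hat S_0)$, $E_nG(O,\bar S)$, $E_nG(O,S)$ and $EG(O,S_*)$ differ by $\preceq n^{-\kappa}$.*

**Proof.** (a) Rescale the cube to $[0,1]^d$. The design density is bounded above and below, so the Gram matrix is well conditioned outside an event of probability $Ce^{-cn_0}$. The fit is then a linear smoother with weights $O(1/n_0)$ that reproduces polynomials. Its conditional bias is $O(K_n^{-s/d})=O(\eta)$. Hoeffding's inequality gives the moment bounds and shows that truncation has an exponentially small effect.

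(b) Given $\hat S_0$, the mean of $\langle g\rangle$ is the Taylor polynomial of $g$ about $\hat S_0$, evaluated at $\bar S$. The remainder has mean $O(n^{-J\kappa}\|g\|_r)$. The second bound follows by expanding the terms $k=0,1$ about $\bar S$, since $\Xi$ is bounded.

(c) The map $g\mapsto\langle g\rangle(a,z)$ is a bounded random element of the Hilbert space dual to $H^r(T)$. Variances of independent Hilbert-valued variables add. Given the first stage, the error from averaging over $\mathcal D_2$ thus has dual norm $O_p(\sqrt{\log n/n})$.

Next, $E_n\langle G\rangle$ is a sum over independent cells, each with probability $O(1/K_n)$. By (a) and (b), its standard deviation in dual norm is $O(K_n^{-1/2}n^{-\kappa})=O(n^{-1/2}\log n)$. Its bias is $O(n^{-1})$ by (b).

(d) Use the same sampling bound and the Lipschitz continuity of $G$ in $t$. Then apply (a) and the $O(n^{-\rho})$ distance between $P_n$ and $P$. ∎

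**Proof of Result 4.**

*Step 1: the weights.* Let $\|u\|^2=E[(1-A)u(S_*)^2]$. By Lemma 3(d), the unpenalized criterion for $\hat\omega$ differs from $\|u-\omega\|^2-\|\omega\|^2$ by $\preceq n^{-\kappa}(1+\|u\|_r^2)$, uniformly in $u$. Comparing $\hat\omega$ with any fixed smooth $u$ gives
$$\|\hat\omega-\omega\|^2+\tfrac12\lambda^2\|\hat\omega\|_r^2\le\|u-\omega\|^2+o_p(1).$$
Hence $\|\hat\omega-\omega\|=o_p(1)$ and $\|\hat\omega\|_r=o_p(1/\lambda)$.

The first-order condition bounds $|\mathbb P_2[\{A-(1-A)\hat\omega(\hat S_0)\}g(\hat S_0)]|$ by $\lambda^2\|\hat\omega\|_r\|g\|_r$. Applying Lemma 3(d) again, uniformly in $g$,
$$\big|E_n[\{A-(1-A)\hat\omega(S)\}g(S)]\big|\preceq\lambda\|g\|_r. \tag{9}$$

*Step 2: feasibility.* Take $\nu_W$ to be counting measure. For smooth $h$, define
$$F(x,t)=\mu_{0,n}(x)-\sum_wp_n(w\mid x)h(w,t),\qquad F_k(x)=\partial_t^kF(x,t)\big|_{t=x}.$$
Differentiation along the diagonal is $\partial_x+\partial_t$, so
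$$\partial_x^kF(x,t)\big|_{t=x}=\sum_{i=0}^k(-1)^i\binom ki F_i^{(k-i)}(x). \tag{10}$$
Thus (2) holds for $P_n$ on an interval if and only if $F_0=\dots=F_j=0$ there. This second form involves no derivative of the unknown $p_n$, which is why (4) uses it.

Let $h^\circ$ be any infinitely differentiable local bridge of order $j$ for $P$. At each $x$, let $h_n^\circ(\cdot,x)$ be the Euclidean projection of $h^\circ(\cdot,x)$ onto the solutions of (2) for $P_n$. By relevance, $h_n^\circ\to h^\circ$ uniformly, and its derivatives up to order $R_0-j$ are bounded. Extend it to $T$ with bounded $H^{R_0-j}$ norm.

For this function, Taylor's theorem gives $\partial_t^kF(S,\bar S)=O(\eta^{j+1-k})$. By Lemma 3(c), and since $\theta^{j+1}=n^{-1/2}$, it satisfies (4) with probability tending to 1.

*Step 3: consequences of the constraints.* From now on, $F$ and $F_k$ refer to $\hat h$. For $k\le j$, put $a_k=\max(\sup_{I_n}|F_k|,n^{-1/2})$. Put $a_{j+1}=C\log n$, which bounds $|\partial_t^{j+1}F|$.

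The $C^{R_0-2j-1}(I_n)$ norm of $F_k$ is $O(\log n)$. By (8), for large $n$ the restriction of $F_k$ to $I_n$ has an extension $\tilde F_k$ to $T$ with
$$\|\tilde F_k\|_r\le n^\zeta a_k. \tag{11}$$
Use $\tilde F_k$ as a test function in (4). Lemma 3(c) gives
$$\big|E_n[(1-A)\tilde F_k(\bar S)\,\partial_t^kF(S,\bar S)]\big|\preceq n^\zeta\theta^{j+1-k}\|\tilde F_k\|_r.$$
By Taylor's theorem,
$$\partial_t^kF(S,\bar S)=F_k(S)+O\Big(\sum_{l=k+1}^{j+1}a_l\eta^{l-k}\Big),\qquad\tilde F_k(\bar S)=F_k(S)+O(\eta\|\tilde F_k\|_r).$$
Therefore
$$E_n[(1-A)F_k(S)^2]\preceq n^\zeta a_k\Big\{n^\zeta\theta^{j+1-k}+\sum_{l=k+1}^{j+1}a_l\eta^{l-k}+\eta a_k\Big\}. \tag{12}$$

Suppose $a_k>n^{-1/2}$, and let $|F_k(S(0,z))|$ attain its maximum at $z_0$. By (11) and the Hölder continuity of $S$, it is at least $a_k/2$ within distance $cn^{-\zeta/\min(s,1)}$ of $z_0$. The left side of (12) is thus at least $ca_k^2n^{-(D-1)\zeta}$. The term $\eta a_k$ can be absorbed, because $D\zeta<\kappa$. We obtain
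$$a_k\preceq n^{D\zeta}\Big\{n^\zeta\theta^{j+1-k}+\sum_{l=k+1}^{j+1}a_l\theta^{l-k}\Big\},$$
which also holds if $a_k=n^{-1/2}$. Downward induction from $k=j$ gives $a_k\preceq(n^{(D+1)\zeta}\theta)^{j+1-k}$. By (11) and the choice of $\zeta$,
$$a_k+\|\tilde F_k\|_r\preceq\lambda^{-1/2}\theta^{j+1-k},\qquad k=0,\dots,j. \tag{13}$$

*Step 4: the bias.* Let $H(a,x,t)=\{a-(1-a)\hat\omega(t)\}F(x,t)$. Then
$$E_n[\Psi(O,t)\mid A,Z]=A\Delta_n(S)+H(A,S,t).$$
Given $\mathcal D_1$ and $\mathcal D_2$, the mean of $\langle\Psi\rangle-A\tau(P_n)$ is therefore $\mathcal B_n=E_n\langle H(A,S,\cdot)\rangle$. Condition on $\hat\omega$ and $\hat h$, which are independent of the second set of first-stage fits. Note that $\sup_{a,x}\|H(a,x,\cdot)\|_r\preceq1/\lambda$.

By Lemma 3(b), the conditional mean of $\mathcal B_n$ is $E_nH(A,S,\bar S)+o_p(n^{-1/2})$. From (13) and $\eta=\theta n^{-\kappa}$, uniformly in $(a,z)$,
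$$|F(S,\bar S)-F_0(S)|\le C\sum_{k=1}^{j+1}a_k\eta^k\preceq\lambda^{-1/2}n^{-1/2-\kappa}.$$
Also $|\hat\omega(\bar S)-\hat\omega(S)|\preceq\eta/\lambda$. Apply (9) to $\tilde F_0$ to obtain
$$|E_nH(A,S,\bar S)|\preceq\lambda^{1/2}n^{-1/2}+\lambda^{-3/2}n^{-1/2-\kappa}.$$

For the variance, (13) gives $|\partial_tH(A,S,\bar S)|\preceq\lambda^{-3/2}\theta^j\le\lambda^{-3/2}n^{-\kappa}$. By Lemma 3(a,b) and independence across cells, the conditional standard deviation of $\mathcal B_n$ is
$$\preceq K_n^{-1/2}\lambda^{-3/2}n^{-2\kappa}\preceq\lambda^{-3/2}n^{-1/2-\kappa}.$$
Since $\lambda=n^{-\kappa/10}$, we conclude that $\mathcal B_n=o_p(n^{-1/2})$.

*Step 5: the variance.* Define
$$\mathcal Q(h,u)=E\big[\{A+(1-A)u(S_*)^2\}\{Y-h(W,S_*)\}^2\big].$$
For a local bridge $h$, $\mathcal Q(h,\omega)=\pi^2E\phi_h^2+\pi\tau^2$. We claim that $\mathcal Q(\hat h,\hat\omega)\to\mathcal Q^*:=\pi^2V_j+\pi\tau^2$ in probability.

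By Lemma 3(d), the criterion for $\hat h$ differs from $\mathcal Q(h,\hat\omega)$ by $\preceq\lambda^{-2}n^{-\kappa}$, uniformly over feasible $h$. Steps 1 and 2 then give
$$\mathcal Q(\hat h,\hat\omega)\le\mathcal Q(h_n^\circ,\hat\omega)+o_p(1)=\mathcal Q(h^\circ,\omega)+o_p(1).$$
Replacing $\omega$ by smooth approximations in the formula for $h_j$ brings $\mathcal Q(h^\circ,\omega)$ arbitrarily close to $\mathcal Q^*$.

For the reverse inequality, (10) and (13) show that the error of $\hat h$ in equations (2) for $P$ tends to zero in probability, uniformly on compact subsets of the interior of $I$. It suffices to consider deterministic sequences $(h_n,u_n)$ with this property and with $\|u_n-\omega\|\to0$. Along a subsequence, $u_n\to\omega$ almost everywhere.

Fix such a point $x$ with $\omega(x)>0$. The conditional version of $\mathcal Q$ given $S_*=x$ is continuous in $(h(\cdot,x),u(x))$. Its treated term tends to infinity with the norm of $h(\cdot,x)$. Its lower limit is therefore at least its minimum under (2) at $u(x)=\omega(x)$. Where $\omega(x)=0$, that minimum is zero. Fatou's lemma proves the claim.

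*Step 6: conclusion.* Given $\mathcal D_1$ and $\mathcal D_2$, the terms $\langle\Psi\rangle-A\tau(P_n)$ are independent and identically distributed. They are bounded by $\preceq1/\lambda$ and have mean $o_p(n^{-1/2})$. Lemma 3(a,b,d) and (13) give
$$E_n\langle\Psi\rangle^2=\mathcal Q(\hat h,\hat\omega)+o_p(1),\qquad E_n[A\langle\Psi\rangle]=\pi\tau+o_p(1).$$
The variance of these terms therefore tends to $\pi^2V_j$. Since $|\mathcal D_3|/n\to1$ and $\mathbb P_3A\to\pi$, Lindeberg's theorem gives the limit law. The same bound on the terms, with Chebyshev's inequality, gives consistency of the sample variance. ∎

### A.4 Proofs of Results 3, 5 and 6

**Proof of Result 3.** Lemmas 1 and 2 give the lower bound. For finitely valued $W$, Result 4 gives the upper bound, since it holds along every sequence $P_n\in\mathcal N_n$.

For general $W$, let $W_l$ be $W$ rounded down to a multiple of $2^{-l}$. Rounding averages the densities $q_a$, so it maps $\mathcal N_n$ into the corresponding neighborhood for $W_l$. It replaces $\ell_k$ and $v$ by their conditional expectations given $(W_l,M)$.

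By martingale convergence, the matrices $\mathcal I_j(x)$ for $W_l$ increase to those for $W$. Dini's theorem, applied to the smallest eigenvalue, shows that $W_l$ is relevant of order $j$ for large $l$. The derivative of $E[W_l\mid M=x]$ converges uniformly, so Assumption 2(c) also holds. The optimal local bridges converge boundedly almost everywhere to $h_j$. The variances given by Result 4 for $W_l$ therefore converge to $V_j$. Since $R_0$ does not depend on $l$, letting $l\to\infty$ completes the proof. ∎

**Proof of Result 5.** Part (i) is Result 4 with $j=L-1$.

For (ii), take $\nu_W$ to be counting measure. The vectors $p,p^{(1)},\dots,p^{(L-1)}$ form a basis of $\mathbb R^L$. There is thus a unique local bridge $h$ of order $L-1$, and it is smooth. Put $\varrho=\mu_0^{(L)}-\sum_whp^{(L)}$. Differentiating (2) gives
$$\sum_w(\partial_xh)p^{(k)}=0\quad(0\le k\le L-2),\qquad\sum_w(\partial_xh)p^{(L-1)}=\varrho.$$
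If $\varrho$ vanished on $I_1$, then $h$ would be constant in $x$ there and would solve (1). Hence some smooth $\chi$ supported in the interior of $I_1$ has $E[\chi\varrho\mid A=1]\ne0$.

The vectors $p^{(1)},\dots,p^{(L-1)}$ span the vectors with coordinate sum zero. We can therefore choose smooth $c_1,\dots,c_L$, supported in the support of $\chi$, with $c_L=\chi$ and $\sum_kc_kp^{(k)}=0$. Take $g_D=g_0=0$ and $g_1=-\sum_kc_kq_1^{(k)}/q_1$. This is a direction of order $L$ with score zero and slope
$$-E\Big[\sum_kc_k\mu_0^{(k)}\ \Big|\ A=1\Big]=-E[\chi\varrho\mid A=1]\ne0.$$
Replacing $g_D$ by a small nonzero multiple of $A-\pi$ makes $\dot\tau_g^2/E\sigma_g^2$ arbitrarily large. Lemma 2 with $j=L$ gives $\mathcal R_n(B)\to B$. ∎

**Proof of Result 6.** For the first statement, choose $j$ with $s>d/(2j+2)$. Apply Result 4 to a fine enough rounding $W_l$, as in the proof of Result 3.

A solution $h$ of (1) satisfies (2) for every $j$. The minimization proving (3) also applies to square-integrable functions, so $V_j\le E\phi_h^2<\infty$ for all $j$.

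Conversely, suppose $\sup_jV_j<\infty$. The quantity $b^T\mathcal I_j^{-1}b$ is nondecreasing in $j$. By (3) and monotone convergence, it is bounded in $j$ at some $x_0\in I$. The functions $h_j(\cdot,x_0)$ are then bounded in $L^2(\nu_W)$. A weak limit point $h$ satisfies (2) at $x_0$ for every $k$. For this $h$, the two sides of (1) are real analytic and have the same Taylor series at $x_0$. They therefore agree on $I$. ∎
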